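\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathsf E}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\begin{frontmatter}

\title{Two-sided bounds on the mixing window for monotone Markov chains with periodic intensities and arbitrary jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider weakly ergodic, stochastically monotone continuous-time Markov chains on $\{0,\dots,S\}$ with constant or periodic intensities. Neither reversibility nor a bound on the jumps is assumed. The mixing window in the Kolmogorov distance is bounded from both sides with absolute constants. When the period is negligible compared with the mixing time, cutoff in this distance holds uniformly in the initial condition if and only if the product condition and a Lindeberg-type condition hold. The same criterion is proved in total variation for birth-death-catastrophe processes and batch queueing models with nonincreasing catastrophe and batch intensities, and for monotone chains with absorption in zero. For monotone chains with jumps of length at most $r$, the total variation window is bounded with the optimal dependence on $r$.
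\end{abstract}

\begin{keyword}
inhomogeneous Markov chains \sep stochastic monotonicity \sep cutoff \sep decay parameter \sep Lindeberg condition
\MSC[2020] 60J27 \sep 60J28
\end{keyword}

\end{frontmatter}

\section{Introduction}

Zeifman and Korolev (2015) gave two-sided bounds on the rate of convergence of finite inhomogeneous chains in weighted norms. Their first motivation was to locate the moment after which the limiting regime may be used instead of the exact distribution. Even a sharp rate leaves two questions open.

(i) Does such a moment exist, nearly independently of the required accuracy? This is the \emph{cutoff} phenomenon. Weighted norms do not detect it, since they may differ from total variation by factors exponential in the number of states.

(ii) What must be known, besides the rate, to decide this?

Peres proposed the \emph{product condition}: the product of the rate and the mixing time tends to infinity. It characterizes cutoff for homogeneous birth-death chains (Diaconis and Saloff-Coste, 2006, in separation; Ding et al, 2010, in total variation). Basu et al (2017) extended this to trees, and to reversible chains with bounded jumps and nearest-neighbour probabilities bounded below. For certain nonreversible skip-free chains there are criteria in separation (Mao et al, 2016; Choi and Patie, 2019). Recent general sufficient conditions need a nonequilibrium Poincar\'e inequality (Pedrotti and Salez, 2026) or nonnegative curvature (Okamura, 2026). With long jumps the product condition is not sufficient. Pak's counterexample (Levin and Peres, 2017, Chapter 18) is in essence a chain with catastrophes, one of the classes studied by Zeifman and Korolev.

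In this note we treat all stochastically monotone chains with constant or periodic intensities. Monotonicity is exactly the property that makes the triangular change of variables of Zeifman and Korolev work. We show that, if the period is short compared with the mixing time, convergence can fail to be abrupt for only two reasons: the product condition fails, or a single jump changes the time left until equilibrium by a macroscopic amount. The criterion concerns cutoff uniform in the initial condition, which implies the usual worst-case cutoff. It is proved in the Kolmogorov distance for the whole class, and in total variation for the classes of Sections 4 and 6.

Section 2 fixes the notation, and Section 3 contains the general theorem. Sections 4--6 deal with total variation for models with catastrophes and batches, for chains with bounded jumps, and for absorbing chains.

\section{Preliminaries}

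Let $X_t$ be a Markov chain on $\{0,\dots,S\}$, $S\ge1$, with locally integrable intensities $q_{ij}(t)$ of period $\omega$. For a homogeneous chain any $\omega>0$ may be chosen. Write $P_{s,t}$ for the transition matrices and $\Pr_{s,x}$, $\E_{s,x}$ for the start $X_s=x$. The index $s=0$ is omitted. Put
\[
H_{s,t}(y,z)={\Pr}_{s,y}\{X_t\ge z\}-{\Pr}_{s,y-1}\{X_t\ge z\},\qquad 1\le y,z\le S .
\]
If $\nabla\varphi(y)=\varphi(y)-\varphi(y-1)$, then $\nabla P_{s,t}\varphi=H_{s,t}\nabla\varphi$.

Throughout, the chain is {\bf monotone}: $H_{s,t}\ge0$ for $s\le t$. In the notation of Zeifman and Korolev (2015), $H_{s,t}$ is the transposed Cauchy matrix of $DB(t)D^{-1}$, where $D$ is the upper triangular matrix of ones. Thus monotonicity is their condition of essential nonnegativity for this $D$.

Let $e^{-\beta\omega}$ be the spectral radius of $H_{s,s+\omega}$, which does not depend on $s$. We always assume $\beta>0$, that is, weak ergodicity. For any choice of weights, their upper bound gives $\beta\ge\omega^{-1}\int_0^\omega\beta^*(t)\,dt$. Let $\pi_t$ be the periodic limiting distribution, and $\pi=\pi_0$. Define the Kolmogorov distance, the {\bf mixing time} $T$ and the {\bf window} $W$ by
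\[
d_{s,x}(t)=\max_z\big|{\Pr}_{s,x}\{X_{s+t}\ge z\}-\pi_{s+t}[z,S]\big|,\qquad T(s,x)=\int_0^\infty d_{s,x}\,dt,
\]
\[
T=\sup_{s,x}T(s,x),\qquad W=\sup_{s,x}\int_0^\infty d_{s,x}(1-d_{s,x})\,dt .
\]
The same quantities for total variation (half the $l_1$-distance) are denoted by $\hat d$, $\hat T$, $\hat W$.

The largest column sum of $H_{s,s+t}$ is at most $\min\{1,d_{s,0}(t)+d_{s,S}(t)\}$. It is a contraction factor for the Kolmogorov distance and a bound for the spectral radius. Hence $d_{s,x}$ is nonincreasing, $d_{s,x}(t)\le T/t$, and
\begin{equation}\label{contr}
d_{s,x}(t+4T)\le\tfrac12 d_{s,x}(t),\qquad d_0(n\omega)+d_S(n\omega)\ge e^{-\beta n\omega}.
\end{equation}
If $\xi,\xi'$ are independent with survival function $d_{s,x}$, then $\E|\xi-\E\xi|\le\E|\xi-\xi'|$. This gives
\begin{equation}\label{step}
\int_0^\infty\big|d_{s,x}(t)-\one\{t<T(s,x)\}\big|\,dt\le2W .
\end{equation}
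So $d_{s,x}$ falls to the level $\varepsilon$ within $2W/\min(\varepsilon,1-\varepsilon)$ of the moment $T(s,x)$. A sequence of chains has {\bf uniform cutoff} if $W/T\to0$, and uniform cutoff in total variation if $\hat W/\hat T\to0$.

Let $m$ be a median of $\pi$, $g(x)=\operatorname{sign}(x-m)$ and $\bar g=g-\pi g$. Note that $|\pi g|\le1/2$. Put
\[
u(s,x)=\omega\sum_{n:\,n\omega\ge s}\E_{s,x}\,\bar g(X_{n\omega}).
\]
This function is periodic in $s$ and nondecreasing in $x$. The vector $u(0,\cdot)$ solves the linear system $(I-P_{0,\omega})u=\omega\bar g$, $\pi u=0$. It measures the position of a state in units of time. The expected largest jump on this scale is
\[
J=\sup_{s,x}\ \E_{s,x}\max_{s<t\le s+T}\big|u(t,X_t)-u(t,X_{t-})\big| .
\]
The letters $c,C$ denote positive absolute constants.

\section{General bounds}

\begin{theorem}\label{t1}
Let the chain be monotone, periodic and weakly ergodic, with $\omega\le T$. Put $\kappa=\omega+\beta^{-1}+J$. Then
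\begin{equation}\label{main}
c\left(\frac{J^2}{T^2}+e^{-4\beta T}\right)\ \le\ \frac{W+\omega}{T}\ \le\ C\sqrt{\frac{\kappa}{T}} .
\end{equation}
Consequently, a sequence of such chains with $\omega=o(T)$ has uniform cutoff in the Kolmogorov distance if and only if
\begin{equation}\label{crit}
\beta T\to\infty\qquad\text{and}\qquad J/T\to0 .
\end{equation}
\end{theorem}

\begin{remark}\label{r1}
Let $\bar r$ be the expected length of the longest jump in a time interval of length $T$, maximized over the initial conditions. Lemma \ref{l1} gives $J\le2(\omega+\beta^{-1})\bar r$. Thus $(\omega+\beta^{-1})(1+\bar r)=o(T)$ is sufficient for uniform cutoff. Any lower bound on $\beta$ obtained in a weighted norm can be used here, and the size of the weights plays no role.
\end{remark}

In all proofs we rescale time so that $\omega=1$, and write $P=P_{0,1}$, $H=H_{0,1}$, $\ell=\lceil2(1+\beta^{-1})\rceil$ and $\tilde u=u-u(0,m)$. At integer times the time argument of $u$ is omitted. We have $|u|\le2(T+1)\le4T$. For the start $(s,x)$,
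\[
M_t=u(t,X_t)-u(s,x)+\sum_{s\le n<t}\bar g(X_n)
\]
is a martingale of finite variation. Its jumps $\Delta M$ are those in the definition of $J$. Put $M^*_t=\sup_{s\le t'\le t}|M_{t'}|$.

\subsection{Fluctuations}

\begin{lemma}\label{l1}
$0\le\nabla u(s,\cdot)\le2(1+\beta^{-1})$.
\end{lemma}

{\bf Proof.} We have $\nabla u(s,\cdot)=K H_{s,\lceil s\rceil}\nabla g$, where $K=\sum_{k\ge0}H_{s,s+1}^k$. The transpose of $K$ is the Green matrix of a substochastic matrix, so $K(y,z)\le K(y,y)$. Diagonal entries of a nonnegative matrix do not exceed its spectral radius, so $K(y,y)\le(1-e^{-\beta})^{-1}\le1+\beta^{-1}$. Finally, the entries of $H_{s,\lceil s\rceil}\nabla g$ are nonnegative with sum at most 2. \hfill$\Box$

\medskip
Let $C_0$ be a large absolute integer. In Sections 3.1 and 3.2, $N$ is any integer with
\begin{equation}\label{N}
C_0(\ell+J)\le N\le T .
\end{equation}
The next lemma is the main step. It says that small jumps, however frequent, cannot add up to a large fluctuation.

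\begin{lemma}\label{l2}
$\E_{s,x}|M_N|\le CN$ for all $x$ and $0\le s\le N$.
\end{lemma}

{\bf Proof.} For $0\le t\le N$ put $v(t,x)=\E_{t,x}u(X_N)/(2N)$ and $V_t=v(t,X_t)$. Both $v$ and $u-2Nv$ are nondecreasing in $x$, and $|u-2Nv|\le2N$. Therefore $0\le\nabla v\le1$ and $|v(0,\cdot)-v(N,\cdot)|\le1$. From any start, the largest jump of the martingale $V$ has expectation at most $J/(2N)\le1/6$. It suffices to prove that $\E_{s,x}|V_N-V_s|\le C$.

Call $v(s,x)$ the level of the point $(s,x)$. Call the point \emph{rising} if, starting from it, $V$ gains at least 5 by time $N$ with probability greater than $1/2$. Define \emph{falling} points symmetrically. Let $b$ be the supremum of the levels of rising points and $a$ the infimum of the levels of falling points, with $\sup\emptyset=-\infty$, $\inf\emptyset=\infty$.

Start at $(s,x)$ and put $\mu=\max\{v(s,x),b\}$. Stop when $V\ge\mu+1$, and then each time $V$ has gained at least 5 since the previous stop. All stops occur at nonrising points, so their number $\nu$ satisfies $\Pr\{\nu>k\}\le2^{-k}$. The sum $\Theta$ of the overshoots has expectation at most $(1+\E\nu)/6\le1/2$. Since $V_t\le\mu+1+5\nu+\Theta$,
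\begin{equation}\label{up}
\E_{s,x}(V_t-\mu)_+\le12,\qquad s\le t\le N .
\end{equation}
If $v(s,x)\ge b$, then $1=\E(V_t-\mu+1)\le\E[2+5\nu;\,V_t>\mu-1]+1/2$. By the Cauchy--Schwarz inequality, there is an absolute $c_0>0$ such that
\begin{equation}\label{stay}
{\Pr}_{s,x}\{V_t>v(s,x)-1\}\ge c_0\qquad\text{if } v(s,x)\ge b .
\end{equation}

We claim that $b\le a+C$. Assume that $b>a$, and take a rising point $(s,y^*)$ of level $\lambda>b-1$. Then $v(N,0)\le\lambda$ and $v(N,S)\ge\lambda+5$, so there is $y$ with $\lambda+1\le v(0,y)\le\lambda+2$. By (\ref{stay}), the chain started at $(0,y)$ has $V_s>\lambda$, and hence $X_s>y^*$, with probability at least $c_0$. The chain started at $(s,y^*)$ reaches the level $\lambda+5$ and ends with $V_N>\lambda+4>v(N,y)$ with probability at least $c_0/2$. Monotonicity and (\ref{up}) now give
\[
{\Pr}_y\{X_N\ge y\}\ge c_1:=c_0^2/2,\qquad \E_y|V_N-b|\le26 .
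\]
Symmetrically, there is $x<y$ with $\Pr_x\{X_N\le x\}\ge c_1$ and $\E_x|V_N-a|\le26$.

Suppose that $b-a>104/c_1$, and let $x<z\le y$. If $v(N,z)\le(a+b)/2$, then $\Pr_y\{X_N<z\}\le c_1/2$ and $\Pr_x\{X_N<z\}\ge c_1$. Otherwise $\Pr_x\{X_N\ge z\}\le c_1/2$ and $\Pr_y\{X_N\ge z\}\ge c_1$. In both cases
\[
\sum_{x<i\le y}H^N(i,z)={\Pr}_y\{X_N\ge z\}-{\Pr}_x\{X_N\ge z\}\ge c_1/2 .
\]
So all column sums of a principal submatrix of $H^N$ are at least $c_1/2$, and $e^{-\beta N}\ge c_1/2$. This is impossible for large $C_0$, which proves the claim.

Now take any start $(s,x)$. If $v(s,x)>a$, then $\mu\le v(s,x)+C$, and (\ref{up}) bounds $\E(V_N-V_s)_+$. If $v(s,x)\le a$, the mirror image of (\ref{up}) bounds $\E(V_N-V_s)_-$. These two expectations are equal. \hfill$\Box$

\begin{lemma}\label{l3}
There is an integer $n_0\in[N,CN]$ such that, for every start $(s,x)$,
\[
\E M_{s+T}^2\le CNT,\qquad 2\,\E M^*_{s+n}+2\le n/8\quad\text{for all } n\ge n_0 .
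\]
\end{lemma}

{\bf Proof.} We use the Burkholder--Davis--Gundy inequality of order one (Davis, 1970; Kallenberg, 2002, Theorem 26.12). For a martingale starting at zero, it says that $\E\sup|M|$ and $\E[M]^{1/2}$ agree up to absolute factors. Here $[M]=\sum(\Delta M)^2$.

Let $0\le s\le N$, and stop $M$ when $|M|\ge C_1N$ or at time $N$. For large $C_1$, Lemma \ref{l2} and Doob's inequality show that the level $C_1N$ is reached with probability at most $1/4$. The stopped martingale satisfies $\E[M]^{1/2}\le C(C_1N+J)$. Hence $\Pr\{[M]_N\ge CN^2\}\le1/2$ from every start. By the strong Markov property, the sum of $\min\{(\Delta M)^2,N^2\}$ over $[s,N]$ has a geometric tail on the scale $N^2$. By periodicity, the same sum over any interval of length $n\ge N$ has expectation at most $CNn$.

A jump larger than $N$ occurs within time $T$ with probability at most $J/N\le1/2$. Restarting after each such jump, we see that their total size in time $T$ has expectation at most $2J$. No jump exceeds $8T$, so $\E M_{s+T}^2\le CNT+16JT$. Moreover, for $n\ge N$,
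\[
\E M^*_{s+n}\le C\sqrt{Nn}+CJ\lceil n/T\rceil\le C\sqrt{Nn}+Cn/C_0 ,
\]
with $C$ independent of $C_0$. It remains to fix $C_0$ and $n_0/N$ large enough. \hfill$\Box$

\subsection{The upper bound}

As in Ding et al (2010), we use the first passage through the median. For the start $(0,x)$, let $\tau$ be the first integer $n\ge0$ with $(X_n-m)(x-m)\le0$.

\begin{lemma}\label{l4}
We have $\pi|\tilde u|\le CN$. For every $x$ and every nondecreasing $\varphi$ with values in $[0,1]$,
\begin{align}
\sum_{n\ge0}|P^n\varphi(x)-\pi\varphi|&\le C\big(|\tilde u(x)|+N\big),\label{ces}\\
\sum_{n\ge0}d_x(n)&\le C\big(|\tilde u(x)|+\sqrt{NT}\big).\label{late}
\end{align}
\end{lemma}

{\bf Proof.} Under $\pi$ the increments of $M$ over periods are stationary and orthogonal. So Lemma \ref{l3} gives $2\pi(\bar g\tilde u)-\pi(\bar g^2)=\E_\pi M_1^2\le CN$. Since $\bar g\tilde u\ge|\tilde u|/2$, the first assertion follows.

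Let $x>m$; the case $x<m$ is symmetric. Put $U=\tilde u+n_0/4$. On $\{\tau>n_0\}$ we have $0\le U(X_{n_0})\le\tilde u(x)+|M_{n_0}|$, whence
$\E_x[U(X_{n_0});\,\tau>n_0]\le U(x)-n_0/8$.
Iteration gives $\E_x\tau\le8|\tilde u(x)|+2n_0$.

The differences $P^n\varphi(x)-P^n\varphi(m)$ are nonnegative. By monotonicity and the Markov property at $\tau$, their partial sums are at most $\E_x\tau$. Averaging over $\pi$ proves (\ref{ces}) for $x=m$, and then it follows for all $x$. In the same way,
\[
-d_m(n)\le{\Pr}_x\{X_n\ge z\}-\pi[z,S]\le{\Pr}_x\{\tau>n\}+\E_x[d_m(n-\tau);\,\tau\le n].
\]
So it suffices to prove (\ref{late}) for $x=m$.

Put $e_n(z)=\Pr_m\{X_n\ge z\}-\pi[z,S]$. If $e_n(z_0)=d_m(n)$, then $\pi[0,z_0)\ge d_m(n)$ and $e_n(z)\ge d_m(n)-\pi[z,z_0)$ for $z\le z_0$. Comparison with an integral, and the symmetric argument when $e_n(z_0)=-d_m(n)$, give
\[
\tfrac12d_m(n)^2\le\sum_{z=1}^S\big(\pi(z-1)+\pi(z)\big)|e_n(z)| .
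\]
By (\ref{ces}), $\sum_nd_m(n)^2\le CN$. Now (\ref{contr}) and the Cauchy--Schwarz inequality give $\sum_nd_m(n)\le2\sum_{n<\lceil4T\rceil}d_m(n)\le C\sqrt{NT}$. \hfill$\Box$

\medskip
{\bf Proof of the upper bound in (\ref{main}).} Take $N=\lceil C_0(\ell+J)\rceil$. If $N>T$, use $W\le T$. Otherwise fix $(s,x)$ and assume, by symmetry, that $\tilde u(s,x)\ge0$. Put $\alpha=1-\pi g\ge1/2$ and $t^*=\tilde u(s,x)/\alpha\le16T$. For integers $k\ge0$ and $n=\lceil s\rceil+k$,
\begin{align}
\tilde u(X_n)&\ge\alpha(t^*-k)-M^*_n,\label{p1}\\
|\tilde u(X_n)|&\le\alpha(t^*-k)_++2M^*_n+2 .\label{p2}
\end{align}
Indeed, (\ref{p1}) follows from $\bar g\le\alpha$. To get (\ref{p2}) when $X_n>m$, write the increment of $M$ from the last integer time with $X\le m$, or from time $s$ if there is none. The case $X_n<m$ is treated likewise.

Let $n^*=\lceil s\rceil+\lceil t^*\rceil$. By Lemma \ref{l3} and Doob's inequality, $\E M^*_{n^*}\le C\sqrt{NT}$. If $h=t^*-k>0$, then (\ref{p1}) gives
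\[
1-d_{s,x}(n-s)\le\Pr\{M^*_{n^*}\ge h/4\}+\pi\{\tilde u\ge h/4\}.
\]
Summing over $k$, and using (\ref{p2}) at $n^*$, we obtain
\begin{equation}\label{early}
\int_0^{n^*-s}(1-d_{s,x})\,dt\le C\sqrt{NT},\qquad \E_{s,x}|\tilde u(X_{n^*})|\le C\sqrt{NT}.
\end{equation}
By convexity of the distance and (\ref{late}), also $\int_{n^*-s}^\infty d_{s,x}\,dt\le C\sqrt{NT}$. Hence $W\le C\sqrt{NT}$. \hfill$\Box$

\subsection{The lower bound}

For $t\ge2T$ we have $d_x(t)\le1/2$. Integrating the second inequality of (\ref{contr}) over $[2T,3T]$ gives $W\ge\frac14Te^{-4\beta T}$. It remains to show that $J^2\le CTw$, where $w=W+1\le2T$.

Let $A_+=\{z:\pi[z,S]<1/4\}$ and $A_-=\{z:\pi[0,z]<1/4\}$, and let $\chi$ be the indicator of $A_+\cup A_-$. Then $g=\pm1$ on $A_\pm$, and $\pi\chi<1/2$. Fix medians $m_s$ of $\pi_s$, equal to $m$ at integer times. Give the start $(s,x)$ the sign $\epsilon=+1$ if $x\ge m_s$, and $\epsilon=-1$ otherwise.

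Let $n\ge s$ be an integer with $d=d_{s,x}(n-s)>3/4$. We claim that $\Pr\{X_n\in A_\epsilon\}\ge d$. Suppose that $\epsilon=+1$. Since $d_{s,m_s}\le1/2$, monotonicity gives $\pi[z,S]-\Pr\{X_n\ge z\}\le1/2$ for all $z$. So $d=\Pr\{X_n\ge z\}-\pi[z,S]$ for some $z$, and this $z$ lies in $A_+$. The other sign is symmetric.

Put $\gamma=\epsilon-\pi g$. Considering the cases $d>3/4$ and $d\le3/4$ separately, we get
\begin{gather*}
\E\bar g(X_n)=\gamma d+O(d(1-d)),\qquad \E\bar g(X_n)^2=\gamma^2+O(1-d),\\
\E\chi(X_n)-\pi\chi=(1-\pi\chi)d+O(d(1-d)).
\end{gather*}
Summation of the first relation gives $u(s,x)=\gamma T(s,x)+O(w)$. As $T(0,m)\le2W$, it follows that $u(y)=\bar g(y)T(0,y)+O(w)$ for every $y$. Summation of the last relation and (\ref{step}) give, for all $t\ge s$,
\[
\sum_{n\ge t}\frac{\E_{s,x}\chi(X_n)-\pi\chi}{1-\pi\chi}=\big(s+T(s,x)-t\big)_++O(w).
\]
Put $\phi_n=(s+T(s,x)-n)_+$. Apply this formula with $t=n+h$ to the starts $(s,x)$ and $(n,X_n)$. The Markov property yields
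\[
\E\big(T(0,X_n)-h\big)_+=(\phi_n-h)_++O(w),\qquad h\ge0 .
\]
Taking $h=0$ and $h=\phi_n$, we find that $\E|T(0,X_n)-\phi_n|=O(w)$. Therefore
\[
\E(\bar gu)(X_n)=\gamma^2\phi_n+O\big(w+\phi_n(1-d_{s,x}(n-s))\big).
\]
Let $n'=\lceil s+T\rceil$. Then $\phi_{n'}=0$, so $\E u(X_{n'})^2=O(Tw)$. Expanding the square and using (\ref{step}) once more,
\begin{align*}
\E M_{n'}^2&=\sum_{s\le n<n'}\E(2\bar gu-\bar g^2)(X_n)+\E u(X_{n'})^2-u(s,x)^2\\
&=2\gamma^2\sum_{n\ge s}\phi_n-\gamma^2T(s,x)^2+O(Tw)=O(Tw).
\end{align*}
Since $(\E\max|\Delta M|)^2\le\E[M]_{n'}=\E M_{n'}^2$, Theorem \ref{t1} is proved. \hfill$\Box$

\begin{remark}
Monotonicity alone does not make the two distances comparable. On $\{0,\dots,2^k-1\}$, apply each of the maps $x\mapsto\lfloor x/2\rfloor$ and $x\mapsto\lfloor x/2\rfloor+2^{k-1}$ at rate $1/2$. After $j\le k$ updates the $j$ leading binary digits are uniform and the others are determined. So $T\le2$, while $\hat T\ge ck$.
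\end{remark}

\section{Catastrophes, batch arrivals and group services}

Suppose that every state is entered at least as fast from a nearer state as from a farther one on the same side:
\begin{equation}\label{reg}
q_{ij}(t)\le q_{i'j}(t)\qquad\text{whenever $i'$ lies strictly between $i$ and $j$.}
\end{equation}
This holds for birth-death-catastrophe processes with $\xi_k(t)$ nonincreasing in the state $k$. It holds for the SZK model, where $q_{i,i+k}=\lambda_k(t)$ and $q_{i,i-k}=\mu_k(t)$ are nonincreasing in $k$. More generally, it holds for all four classes of Zeifman et al (2019).

\begin{theorem}\label{t2}
Let a weakly ergodic periodic chain satisfy (\ref{reg}) and $\omega\le T$. Then it is monotone, $T\le\hat T\le64T$, and
\[
\sup_{s,x}\int_0^\infty(\hat d_{s,x}-d_{s,x})\,dt\le C\sqrt{\kappa T},\qquad \hat W\le C\sqrt{\kappa T}.
\]
A sequence of such chains with $\omega=o(T)$ has uniform cutoff in total variation if and only if (\ref{crit}) holds.
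\end{theorem}

The following lemma does not use (\ref{reg}).

\begin{lemma}\label{l5}
Assume (\ref{N}). Suppose that copies started at time $0$ from any $x,y$ with $|\tilde u(x)|+|\tilde u(y)|\le n_0$ can be coupled so as to coincide at an integer time $n_1\in[n_0,CN]$ with probability at least $c$. Then $\hat W$ and all the integrals $\int_0^\infty(\hat d_{s,x}-d_{s,x})\,dt$ are at most $C\sqrt{NT}$.
\end{lemma}

{\bf Proof.} By (\ref{p2}) and Lemma \ref{l3},
$\E_x|\tilde u(X_n)|\le(|\tilde u(x)|-n/2)_++n/8$ for $n\ge n_0$. Put $\Sigma=|\tilde u(x)|+|\tilde u(y)|$. If $\Sigma>n_0$, run two copies for time $n_0$. Otherwise use the given coupling for time $n_1$. Repeat until they coincide. In each round the function $(\Sigma+n_1/c)\one\{x\ne y\}$ decreases in mean by at least a quarter of the time spent. So the mean coupling time is at most $C(\Sigma+N)$. Taking $y$ distributed as $\pi$ gives $\sum_n\hat d_x(n)\le C(|\tilde u(x)|+N)$. Now use (\ref{early}) and $d\le\hat d\le1$. \hfill$\Box$

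\medskip
{\bf Proof of Theorem \ref{t2}.} Couple two copies at $x<y$ as follows. They merge at $j\ge y$ at rate $q_{xj}$, and at $j\le x$ at rate $q_{yj}$. The remaining intensities, nonnegative by (\ref{reg}), are used for separate jumps. The order is preserved, so the chain is monotone.

An independent pair has the same separate jumps. It has \emph{crossings} (jumps that produce $X\ge Y$) at the total merging rate. It also has extra jumps, $y\to j>y$ at rate $q_{xj}$ and $x\to j<x$ at rate $q_{yj}$, whose total rate is no larger. Run the two pairs together until the first crossing or extra jump, matching crossings with mergers. This gives
\begin{equation}\label{cross}
\Pr\{\text{merger by time }t\}\ge\tfrac12\Pr\{\text{independent copies cross by time }t\}.
\end{equation}

Since $d_{s,x}(8T)\le1/8$, independent copies cross within time $8T$ with probability at least $1/4$. Thus $\hat T\le64T$. This also proves the two bounds if $N=\lceil C_0(\ell+J)\rceil>T$. Let $N\le T$, $x<y$ and $|\tilde u(x)|+|\tilde u(y)|\le n_0$. By (\ref{ces}) there is $n\le CN$ with $\Pr_x\{X_n\ge m\}\ge0.4$ and $\Pr_y\{X_n\le m\}\ge0.4$. So (\ref{cross}) and Lemma \ref{l5} give both bounds, and (\ref{crit}) is sufficient.

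For necessity, let $\delta=(\hat W+1)/T\to0$. By Theorem \ref{t1} it suffices to show that $W/T\to0$. Fix $s$. Let $p_x(t)$ be the probability that the copy $X$ from $(s,x)$ and an independent copy $Y$ started from $\pi_s$ meet or change order within time $t$. By (\ref{cross}), $p_x\le2(1-\hat d_{s,x})$. Hence
\begin{equation}\label{px}
\int_0^\infty d_{s,x}\,p_x\,dt\le2\delta T,\qquad T(s,x)\le t+2\delta T/p_x(t).
\end{equation}
The function $\sum_x\pi_s(x)p_x(t)$ is subadditive on the integers and is at least $1/4$ for $t\ge8T$. So it is at least $c\sqrt\delta$ at $t=\lceil\sqrt\delta\,T\rceil$, and some $x_0$ satisfies $T(s,x_0)\le C\sqrt\delta\,T$.

Put $\eta=\delta^{1/8}$, and let $x\ge x_0$; the other case is symmetric. If $\pi_s[x,S]\ge\eta$, then by monotonicity
\[
p_x(t)\ge\Pr\{Y_s\ge x,\ Y_{s+t}\le X_{s+t}\}\ge\eta^2/2-d_{s,x_0}(t).
\]
Taking $t=4C\sqrt\delta\,T/\eta^2$ in (\ref{px}) gives $T(s,x)=O(\delta^{1/4}T)$. If $\pi_s[x,S]<\eta$, then
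\[
p_x(t)\ge\Pr\{Y_{s+t}\ge X_{s+t}\}-\eta\ge(1-d_{s,x}(t))^2/2-\eta .
\]
Now (\ref{px}) and the Cauchy--Schwarz inequality give $\int d_{s,x}(1-d_{s,x})\,dt\le T\sqrt{4\delta+2\eta}$. Thus $W=o(T)$. \hfill$\Box$

\begin{example}
Let batches of size $k$ arrive with intensities $\lambda_k(t)\le e^{-k}$, nonincreasing in $k$. Let single services have arbitrary state-dependent intensities, and let all intensities have period 1. Suppose that $T\to\infty$ and that some weights give $\beta\ge\beta_0>0$ uniformly in $S$. Then $\bar r=O(\log T)$. By Remark \ref{r1} and Theorem \ref{t2}, there is uniform cutoff in total variation, with $\hat W=O(\sqrt{T\log T})$.
\end{example}

\section{Chains with bounded jumps}

Condition (\ref{reg}) fails, for instance, for batches of a fixed size greater than one. Two copies may then pass each other without a chance to merge. Periodicity still forces them to couple quickly.

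\begin{theorem}\label{t3}
Let the chain be monotone, periodic and weakly ergodic, and let $q_{ij}\equiv0$ for $|i-j|>r$. Then
\[
\hat W\le C\sqrt{r(\omega+\beta^{-1})\hat T}.
\]
\end{theorem}

{\bf Proof.} Take $N=2C_0r\ell$. We may assume that $N\le\hat T$. In Sections 3.1, 3.2 and Lemma \ref{l5}, $T$ serves only as an upper bound for $T(s,x)$ and $N$, and as the horizon in $J$. Here $J\le r\ell$ for every horizon, so these results hold with $\hat T$ in place of $T$. It remains to verify the hypothesis of Lemma \ref{l5}.

Take a Poisson process of intensity $\Lambda(t)=1+2\max_i|q_{ii}(t)|$. At each of its points, move all states by the quantile functions of the rows of $I+(q_{ij}(t))/\Lambda(t)$, using one uniform variable. These maps are nondecreasing and move each state by at most $r$. Their compositions form a \emph{flow} $\Phi_{s,t}$.

Put $\rho=(1+e^{-\beta})/2$, so that $\sum_n\rho^n\le\ell$. Choose $f$ with $\nabla f=\sum_n\rho^{-n}H^n\one$. Then $H\nabla f\le\rho\nabla f$. The function $F(t,x)=\E_{t,x}f(X_{\lfloor t\rfloor+1})$ is strictly increasing in $x$. For two paths $X\le Y$ of the flow, define the \emph{gap} $G_t=F(t,Y_t)-F(t,X_t)$. Then $\rho^{-\lfloor t\rfloor}G_t$ is a nonnegative supermartingale, and it vanishes only when the paths have merged.

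We need one elementary fact. \emph{The nonempty subset sums of $r$ positive numbers fall into at most $r$ classes, within each of which they differ by a factor of at most 2.} Indeed, order the numbers increasingly and let $s_k$ be their partial sums. A subset sum in $(s_{k-1},s_k]$ contains a term of index at least $k$. So it is at least $\max\{s_{k-1},s_k-s_{k-1}\}\ge s_k/2$.

\smallskip
\emph{Case 1: $\pi_s(I)>1/5$ for some $s\in[0,1)$ and some interval $I=[z,z')$ of at most $r$ states.}
Run the flow from $x\le y$ as in Lemma \ref{l5}. Both paths are in $I$ at time $s+n$ with probability at least $\Pr\{X_{s+n}\ge z\}-\Pr\{Y_{s+n}\ge z'\}$. By (\ref{ces}), the expected number of such $n<n_1$ is at least $n_1/5-CN$. At these times a positive gap belongs to one of $r$ fixed classes. A class recurs $j$ periods after its first occurrence with probability at most $2\rho^j$. So the times with positive gap contribute at most $2r\ell$. Hence $\Pr\{G_{n_1}=0\}\ge1/10$ for a suitable $n_1\le CN$.

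\smallskip
\emph{Case 2: there is no such interval.} Put $\delta=10^{-5}$ and
$\mathcal B=\{x:\pi[0,x]\ge\delta,\ \pi[x,S]\ge\delta\}$.

\smallskip
\emph{Step 1. There is an integer $L\le C\ell$ such that $\rho^L\le\delta$ and $d_x(L)\le\delta$ for $x\in\mathcal B$.}

We use the dual chain of Siegmund (1976). Given $(t,z)$, it is $Z_s=\min\{x:\Phi_{s,t}(x)\ge z\}$ for $s\le t$, with $\min\emptyset=S+1$. It is Markov in reversed time, monotone in $z$, and has jumps of length at most $r$. Since $\Pr\{Z_s=y\}=H_{s,t}(y,z)$, it is eventually absorbed at $0$ or $S+1$. Its \emph{level} $\lambda_s=\pi_s[0,Z_s)$ is a martingale in reversed time, with jumps of size at most $1/5$.

Let $\eta=\delta^2/2$, and let $I=\{z:\eta<\pi[0,z)<1-\eta\}$, which is nonempty. Let $\Gamma(t,z)$ be the expected number of integers $n\le t$ with $Z_n\in I$. From $H\nabla f\le\rho\nabla f$ we get
$\sum_{z\in I}\nabla f(z)\Gamma(0,z)\le\ell\sum_{z\in I}\nabla f(z)$.
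So $\Gamma(0,z)\le\ell$ for some $z\in I$. From this point the level visits $[0.4,0.6]$ with probability at least $\eta$. Hence some point $(s_0,z_0)$ with level in $[0.4,0.6]$ has $\Gamma(s_0,z_0)\le\ell/\eta$.

From $(s_0,z_0)$ the level leaves $(\eta,1-\eta)$ in mean time at most $2\ell/\eta$, and through each end with probability at least $0.3$. So each exit occurs within time $20\ell/\eta$ with probability at least $0.2$. At times congruent to $s_0$ modulo 1, any dual path lies on one side of $z_0$. By monotonicity and repetition, its level leaves $(\eta,1-\eta)$ within time $C\ell$ with probability at least $1-\eta$. Since $\lambda(1-\lambda)$ is a supermartingale, the dual started at $(L,z)$ has $\E\lambda_0(1-\lambda_0)\le2\eta$ for a suitable $L\le C\ell$. For $x\in\mathcal B$,
\[
\big|{\Pr}_x\{X_L\ge z\}-\pi[z,S]\big|=\big|\E(\one\{Z_0\le x\}-1+\lambda_0)\big|\le\E\lambda_0(1-\lambda_0)/\delta\le\delta .
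\]
This proves Step 1. In particular, $P^n(x,\mathcal B)\ge1-4\delta$ for $x\in\mathcal B$ and $n\ge L$.

\smallskip
\emph{Step 2. Bringing two copies close.}
Put $\psi(t,x)=F(t,\min\{x+r,S\})-F(t,x)$. Let $\theta$ be the minimum, over initial states in $\mathcal B$, of the lower $0.99$-quantile of $\sup_{t\le L}\psi(t,X_t)$. It is positive, because $\Pr\{X_L=S\}\le1/5+\delta$. Let $R$ be a copy started at a minimizing state. A \emph{follower} $X$ is driven by its own independent flow until $0\le X-R\le r$. It then becomes \emph{attached} and is driven by the flow of $R$.

Take two followers started in $\mathcal B$. Both are attached by time $L$ if their unattached paths and $R$ are at time $L$ in a suitable weak order, opposite to the initial one. By Step 1 this has probability at least $1/6-6\delta$. Let $\mathcal E$ be the event that both are attached by time $L$, that $\sup_{t\le L}\psi(t,R_t)\le\theta$, and that all three paths are in $\mathcal B$ at time $2L$. Then $\Pr(\mathcal E)\ge0.15$. On $\mathcal E$ the gap at attachment is at most $\theta$. By the maximal inequality, a given follower satisfies
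\begin{equation}\label{near}
0\le F(t,X_t)-F(t,R_t)<\theta/4\qquad\text{for all }t\ge2L
\end{equation}
on $\mathcal E$, outside an event of probability at most $4\delta$. So with probability at least $0.1$ the two followers are in $\mathcal B$ at time $2L$ with gap at most $\theta$.

\smallskip
\emph{Step 3. Paths of the flow from $x\le y$ in $\mathcal B$ with $G_0\le\theta$ merge by time $n_2+4L$, where $n_2=10^8rL$, with probability greater than $\delta$.}

Suppose not. Let $\nu$ be the law of this pair at an independent time uniform on $\{L+1,\dots,L+n_2\}$. Start two independent pairs $(X^i,Y^i)$, $i=1,2$, from $\nu$. Let $X^i$ be a follower of $R$, and move $Y^i$ by the same maps as $X^i$. Each pair then has the law of two paths of one flow. Denote its gap by $G^i$.

Let $\sigma$ be the first $t\ge2L$ with $\psi(t,R_t)\ge\theta/2$. By periodicity and the minimality of $\theta$, we have $\sigma\le3L$ with conditional probability at least $0.01$ whenever $R_{2L}\in\mathcal B$. Let $E_i$ be the event that $\sigma\le3L$, that $X^i$ satisfies (\ref{near}), and that
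\[
G^i_0\le\theta,\qquad 0<G^i_t\le G^i_0/4\quad\text{for }2L\le t\le3L .
\]
The displayed conditions fail with probability at most $6\delta$, by the supermartingale property and our supposition. So Step 2 gives
$\Pr(E_i)\ge0.0015(1-4\delta)-10\delta>10^{-3}$.

On $E_i$ we have $R_\sigma\le X^i_\sigma<Y^i_\sigma<R_\sigma+r$. Thus $G^i_\sigma$ is a subset sum of at most $r$ numbers determined by the flow of $R$. Given this flow, the two pairs are independent and identically distributed. By the Cauchy--Schwarz inequality,
\begin{equation}\label{coll}
\Pr\big\{E_1\cap E_2,\ \tfrac12\le G^1_\sigma/G^2_\sigma\le2\big\}\ge10^{-6}/r .
\end{equation}

Suppose that this event occurs and $G^1_0\ge G^2_0=:h$. Then $G^1$ falls from at least $h$ to at most $h/2$ within time $3L$. The path $G^1$ is independent of $h$. For fixed $h>0$, the nonnegative supermartingale $G$ makes on average at most two downcrossings of $[h/2,h]$. Each of them accounts for at most $3L$ of the $n_2$ possible starting times. By symmetry, the probability in (\ref{coll}) is at most $12L/n_2<10^{-6}/r$, a contradiction.

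\smallskip
Finally, let $|\tilde u(x)|+|\tilde u(y)|\le n_0$. By (\ref{ces}), independent copies from $x$ and $y$ are both in $\mathcal B$ at some fixed integer time $n\le CN$ with probability at least $1/4$. Steps 2 and 3 then merge them within a further time $CN$, with overall probability at least $\delta/40$. \hfill$\Box$

\section{Chains with absorption in zero}

Let $0$ be absorbing, and let $\zeta$ be the time until absorption. Then $\pi_t$ is concentrated at $m=0$, and $d_{s,x}(t)=\hat d_{s,x}(t)=\Pr_{s,x}\{\zeta>t\}$. Moreover, $|u(s,x)-\E_{s,x}\zeta|\le\omega$. So Theorem \ref{t1} and (\ref{step}) give the following statement.

\begin{theorem}
Consider a sequence of monotone, periodic, weakly ergodic chains absorbed in zero, with $T=\sup\E_{s,x}\zeta$ and $\omega=o(T)$. Then condition (\ref{crit}), uniform cutoff in total variation, and the relation $\sup\E_{s,x}|\zeta-\E_{s,x}\zeta|=o(T)$ are equivalent.
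\end{theorem}

In both examples below, $\omega=1$ and $S\to\infty$.

\begin{example}
Let $q_{ij}=1/i$ for $0\le j<i$, with no upward jumps. Then $\beta=1$ and $\E_i\zeta=1+\frac12+\dots+\frac1i$, so $T\sim\log S$. The jumps of $u$ have uniformly exponential tails, so $J=O(\log\log S)$. Condition (\ref{crit}) holds, although the first jump from $S$ has length of order $S$.
\end{example}

\begin{example}
From $i>0$, let the chain move to $i-1$ at rate 1 and to $\max\{i-r,0\}$ at rate $1/r$. Then $\beta=1+1/r$, $T\asymp S$ and $J\le Cr$. If $r=o(S)$, the central limit theorem for the compound Poisson process gives $W=\hat W\ge c\sqrt{rS}$. Hence the upper bounds of Theorems \ref{t1} and \ref{t3} are attained up to absolute factors. If $r=S$, then $d_S(tS)\to e^{-t}\one\{t<1\}$ for $t\ne1$. This is a version of Pak's example: $\beta T\to\infty$ but there is no cutoff, so the condition on $J$ cannot be dropped.
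\end{example}

\begin{center}{\bf References}\end{center}
\parindent=0pt \parskip=6pt

Basu, R., Hermon, J., Peres, Y. 2017. Characterization of cutoff for reversible Markov chains. Ann. Probab., 45, 1448--1487.

Choi, M. C. H., Patie, P. 2019. Skip-free Markov chains. arXiv:1903.00139.

Davis, B. 1970. On the integrability of the martingale square function. Israel J. Math., 8, 187--190.

Diaconis, P., Saloff-Coste, L. 2006. Separation cut-offs for birth and death chains. Ann. Appl. Probab., 16, 2098--2122.

Ding, J., Lubetzky, E., Peres, Y. 2010. Total variation cutoff in birth-and-death chains. Probab. Theory Related Fields, 146, 61--85.

Kallenberg, O. 2002. Foundations of Modern Probability, 2nd ed. New York: Springer.

Levin, D. A., Peres, Y. 2017. Markov Chains and Mixing Times, 2nd ed. Providence: American Mathematical Society.

Mao, Y.-H., Zhang, C., Zhang, Y.-H. 2016. Separation cutoff for upward skip-free chains. J. Appl. Probab., 53, 299--306.

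Okamura, K. 2026. Cutoff on non-negatively curved chains without symmetric support condition. arXiv:2609.28518.

Pedrotti, F., Salez, J. 2026. The local product condition implies cutoff. arXiv:2607.05345.

Siegmund, D. 1976. The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. Ann. Probab., 4, 914--924.

Zeifman, A. I., Korolev, V. Yu. 2015. Two-sided bounds on the rate of convergence for continuous-time finite inhomogeneous Markov chains. Statistics \& Probability Letters, 103, 30--36.

Zeifman, A. I., Satin, Y. A., Kiseleva, K. M. 2019. On obtaining sharp bounds of the rate of convergence for a class of continuous-time Markov chains. arXiv:1905.10507.

\end{document}
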